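# The Measurement Threshold of the Cosparse Analysis Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** When Nam, Davies, Elad and Gribonval introduced the cosparse analysis model, they noticed a barrier with no counterpart in the synthesis model. For a redundant operator in general position, recovery seemed to need a number of measurements proportional to the ambient dimension $d$, even for signals confined to lines. They attributed this to the number of cosparse subspaces, and predicted that it worsens with the redundancy.

We show that for analysis $\ell_1$-minimization the barrier can be made arbitrarily low. For every $\varepsilon>0$ and every large enough redundancy, there are well-conditioned operators in general position whose random $k$-dimensional cosparse signals are recovered exactly and stably from $k+\varepsilon d$ Gaussian measurements. We also prove that the barrier is real, for every measurement matrix, in two situations: when the redundancy is below two, and when the analysis coefficients have a given bounded dynamic range.

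**Keywords:** Analysis Model, Cosparsity, $\ell_1$-Minimization, Phase Transitions, Polytopes, Compressed Sensing.

## 1. Introduction

A signal model helps in an inverse problem by lowering the number of measurements we must take. For the sparse synthesis model this gain is well understood. A signal built from $k$ atoms of a basis can be recovered by linear programming from about $k$ measurements, up to a logarithmic factor.

The cosparse analysis model [1] describes $x\in\mathbb R^d$ through the zeros of $\Omega x$, where $\Omega\in\mathbb R^{p\times d}$. If the rows of $\Omega$ are in general position, $\ell<d$ zeros confine $x$ to a subspace of dimension $k=d-\ell$. One might therefore hope again for recovery from $m\approx k$ measurements.

The experiments in [1, Section 6.1] showed otherwise. For random tight frames of redundancy $\sigma=p/d>1$, recovery stopped when $m/d$ fell below a threshold $\delta_*$, whatever the value of $k$. A counting heuristic suggested that general position itself is to blame. This paper examines that explanation under three headings.

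1. **Mild redundancy:** For $1<\sigma<2$, Section 3.1 proves that every operator in general position has a threshold, whatever the measurement matrix.

2. **Dynamic range:** Section 3.2 proves a form of the counting heuristic for all $\sigma>1$. Signals whose analysis coefficients have dynamic range $R$ need order $d/\log(2R)$ measurements. Random frames therefore have a threshold even when the measurements are tailored to them.

3. **Removing the threshold:** Section 4 contains the main result. For large $\sigma$, suitable operators in general position let plain $\ell_1$-minimization succeed with $k+\varepsilon d$ Gaussian measurements. No method can work with fewer than $k$.

**Related Work.** The guarantees in [3, 4] scale with the number $p-\ell$ of non-zeros, which exceeds $d$ once $\sigma\ge2$. The bounds in [5, 6] stay below $d$. In particular, Genzel, Kutyniok and März [6] identified $\|\Omega^T\operatorname{sign}(\Omega x)\|_2^2$ as the relevant notion of sparsity, and our construction is designed to make it small.

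Giryes, Plan and Vershynin [2] proved that *noisy* recovery needs order $d$ measurements for Gaussian $\Omega$. They asked whether such instability also makes convex relaxation fail without noise. Corollary 5 confirms this for their Gaussian example.

The closest precedent we know for the main result is due to Rörig, Witte and Ziegler [7]. For fixed $d$, they built zonotopes with $p$ generators and planar sections with order $p^{d-1}$ vertices. In our language this concerns a fraction of the cosupports that depends on $d$, whereas we need almost all of them. Chains of blocks appear in deformed products [8] and in spatial coupling [9]; the latter reaches the dimension bound by Bayesian message passing. The polytope view of recovery goes back to Donoho and Tanner [10].

## 2. A Closer Look at the Threshold

### 2.1 The Recovery Problem

We say that $\Omega$ is in *general position* if every $d$ of its rows are linearly independent. Let $k\ge1$ and $\ell=d-k$. As in [1], a *random cosparse signal* is obtained by drawing a uniform set $\Lambda$ of $\ell$ rows, and projecting a standard Gaussian vector onto $\mathcal W_\Lambda=\operatorname{Null}(\Omega_\Lambda)$. Almost surely its cosupport, the zero set of $\Omega x$, is exactly $\Lambda$.

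Given $M\in\mathbb R^{m\times d}$, we say that $x$ is *recovered* if it is the unique solution of
$$\min_{x'}\|\Omega x'\|_1\quad\text{subject to}\quad Mx'=Mx. \tag{1}$$
Let $x$ have cosupport $\Lambda$ and put $s=\operatorname{sign}(\Omega x)$. By [1, Appendix A], recovery is equivalent to
$$|\langle s,\Omega w\rangle|<\|\Omega_\Lambda w\|_1\quad\text{for all }0\ne w\in\operatorname{Null}(M). \tag{2}$$
This forces $m\ge k$. Adding rows to $M$ preserves recovery, so in lower bounds we assume that $M$ has rank $m<d$.

Asymptotic statements refer to $d\to\infty$ with $p/d\to\sigma$. *Exponentially small* means at most $e^{-c'd}$ for large $d$, where $c'>0$ depends only on the fixed parameters. The letters $C,c$ denote positive absolute constants, and $H$ is the binary entropy. We use the standard bounds $\binom pi\ge 2^{pH(i/p)}/(p+1)$ and, for $i\le p/2$, $\sum_{j\le i}\binom pj\le2^{pH(i/p)}$.

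### 2.2 Counting Subspaces

The heuristic of [1] supposes that each measurement carries a fixed number of bits, and that these bits must identify one of $\binom p\ell$ subspaces. The predicted threshold is proportional to $\sigma\log\sigma-(\sigma-1)\log(\sigma-1)$. It is the same for all operators in general position, and it increases with $\sigma$.

### 2.3 The Role of the Signs

The count ignores the vector $s$. If $\Omega_\Lambda x=0$ and $\|\Omega(x+w)\|_1\le\|\Omega x\|_1$, then convexity gives
$$\|\Omega_\Lambda w\|_1\le|\langle s,\Omega w\rangle|. \tag{3}$$
When $s$ is nearly orthogonal to the range of $\Omega$, few directions $w$ satisfy (3), however many non-zeros $s$ has. We measure this by the Gaussian width $\mathbb E\sup_h\langle G,h\rangle$, where $G$ is standard Gaussian.

**Lemma 1.** *Let $A$ map a Euclidean space $\mathcal A$ onto $\mathbb R^r$, with its $r$ singular values in $[\lambda_-,\lambda_+]$. The set $\{h\in\mathcal A:\|h\|_2\le1,\ \|Ah\|_1\le\Gamma\}$ has Gaussian width at most*
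$$\sqrt{\dim\mathcal A-r}+2\lambda_-^{-1}\big(\Gamma\lambda_+\sqrt r\big)^{1/2}.$$

*Proof.* Write $G=G_0+A^Tv$ with $G_0\in\operatorname{Null}(A)$. Each $v_i$ is a centered Gaussian of variance at most $\lambda_-^{-2}$. Let $v'$ be $v$ clipped to $[-t,t]$, so that $|v_i-v_i'|\le v_i^2/(4t)$. For $h$ in the set,
$$\langle G,h\rangle\le\|G_0\|_2+t\Gamma+\lambda_+\|v-v'\|_2 .$$
Since $\mathbb E\|v-v'\|_2\le\sqrt r/(\lambda_-^2t)$, optimizing over $t$ gives the claim. ∎

## 3. When the Threshold Is Unavoidable

### 3.1 Operators of Mild Redundancy

**Theorem 2.** *Let $\Omega$ have rank $d$, let $M$ have rank $m$, and put $q=p-d+m$. The number of $\ell$-sets that are the cosupport of some recovered signal is at most*
$$2^{\,q+1+\frac p2H(q/p)}\binom{q}{p-\ell}. \tag{4}$$
*Consequently, for each $1<\sigma<2$ there is $\delta_*>0$ with the following property. For every $\Omega$ in general position, every $M$ with $m\le\delta_*d$ and every $k$, a random cosparse signal is recovered with exponentially small probability.*

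The proof is in Appendix A. No conditioning is assumed, so the theorem also covers every weighted version of (1).

### 3.2 Signals of Bounded Dynamic Range

**Definition 3.** Let $R\ge1$ and $0<\gamma\le1/4$. A signal has *dynamic range $(R,\gamma)$* if all but at most $\gamma p$ of the non-zero entries of $\Omega x$ have magnitude at least $\|\Omega x\|_1/(Rp)$.

**Theorem 4.** *Let $\Omega$ be in general position and $m\le p/2$. The fraction of $\ell$-sets that are the cosupport of a recovered signal of dynamic range $(R,\gamma)$ is at most*
$$2\Big(1+\frac{2R}\gamma\Big)^m\,2^{\,pH(2\gamma)+pH(m/p)}\exp\Big(-\frac{(d-1)(p-d+1)}{2p}\Big). \tag{5}$$
*Hence for each $\sigma>1$ there are $\gamma,\delta>0$ such that this fraction is exponentially small whenever $m\log(2R)\le\delta d$.*

The proof is in Appendix B. Here $\log(2R)$ plays the part of the number of bits per measurement.

**Corollary 5.** *For each $\sigma>1$ there is $\delta_*>0$ with the following property. Let $\Omega$ be a standard Gaussian matrix or a uniformly random Parseval frame. If $m\le\delta_*d$, the recovery probability is exponentially small, even when $M$ is chosen as a function of $\Omega$.*

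*Proof.* Multiplying $\Omega_{\Lambda^c}$ on the left by an orthogonal matrix changes neither the law of $\Omega$ nor the signal. So $\Omega_{\Lambda^c}x$ has the direction of a standard Gaussian vector. Except with exponentially small probability, such a vector has $\ell_1$-norm at most $p$ and has at most $\gamma p$ entries of magnitude below $\gamma$. Apply Theorem 4 with $R=1/\gamma$. ∎

## 4. Removing the Threshold

### 4.1 Recovery at the Dimension Bound

**Theorem 6.** *Let $0<\varepsilon<1$ and $\sigma\ge C\varepsilon^{-16}$. Let $k=k(d)\ge1$ satisfy $k/d\to\kappa\in[0,1)$. For all large $d$ there is an operator $\Omega\in\mathbb R^{p\times d}$ in general position, with condition number bounded independently of $d$, that has the following property.*

*Let $x$ be a random cosparse signal, and let $M$ be an independent standard Gaussian matrix with*
$$m=\lceil k+\varepsilon d\rceil$$
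*rows. Except with exponentially small probability, $x$ is recovered. On the same event, whenever $\|y-Mx\|_2\le\nu$, every minimizer $\hat x$ of $\|\Omega x'\|_1$ subject to $\|Mx'-y\|_2\le\nu$ satisfies*
$$\|\hat x-x\|_2\le\frac{18\,\nu}{\varepsilon\sqrt d}.$$

*If $\kappa=0$, then $\Omega$ is a Parseval frame, and the conclusions hold simultaneously for all $x\in\mathcal W_\Lambda$.*

These operators have all $\binom p\ell$ subspaces, and their random cosparse signals have $p-\ell\gg d$ non-zero coefficients. Neither quantity, by itself, obstructs recovery. The best achievable threshold is positive for $1<\sigma<2$ and tends to zero as $\sigma\to\infty$.

### 4.2 A Cancellation Identity

A polynomial changes sign at each simple zero. Such a sign pattern is orthogonal to a fixed oscillating vector, wherever the interior zeros lie.

Consider a *group* of $g$ consecutive rows. Define $a\in\mathbb R^g$ by $a_j=(-1)^j$, except that the first and last entries are halved. Thus $\|a\|_2^2=g-3/2$. For a vector $z$ vanishing on $\Lambda$, call the group *regular* if the numbers
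$$(-1)^{\#\{i\in\Lambda:\ i<j\}}\,z_j,\qquad j\text{ in the group},\ j\notin\Lambda,$$
are all positive or all negative.

**Lemma 7.** *On a regular group, $|\langle\operatorname{sign}z,a\rangle|\le1$. The inner product is zero unless the first or last row belongs to $\Lambda$.*

*Proof.* There are signs $e_0,\dots,e_g$ such that $e_j\ne e_{j-1}$ exactly when $j\in\Lambda$, and $\operatorname{sign}z_j=(e_{j-1}+e_j)/2$. The partial sums of $a$ are $A_0=A_g=0$ and $A_j=(-1)^j/2$ otherwise. Summation by parts gives
$$\sum_{j=1}^g\frac{e_{j-1}+e_j}2\,(A_j-A_{j-1})=-\sum_{j=1}^g(e_j-e_{j-1})\,\frac{A_{j-1}+A_j}2 .$$
On the right only $j=1$ and $j=g$ can contribute. Each contributes at most $1/2$ in magnitude, and only if it lies in $\Lambda$. ∎

### 4.3 The Construction

The rows will be split into layers, each carrying a piecewise polynomial and an oscillating part. The two are coupled so that the oscillation dominates for general vectors in the range of $\Omega$. Additional constraints make the polynomial dominate for cosparse vectors. Lemma 7 then makes the signs of the latter nearly orthogonal to the former.

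**Parameters.** Let $\alpha=c\varepsilon^2$ with $c$ small, and assume $\sigma\ge\alpha^{-8}$. The density of zeros $\theta=\ell/p$ tends to $\theta_\infty=(1-\kappa)/\sigma\le\alpha^8$. Put
$$g=\lfloor\alpha/\theta_\infty\rfloor,\qquad\tau=\alpha^3\theta_\infty,\qquad B=\lceil\tau^{-2}\rceil,\qquad\beta=1/B .$$
For large $d$ we have $\alpha/2\le\theta g\le2\alpha$.

A *cell* consists of $Q$ consecutive groups. On average it contains $L=\theta gQ$ zeros. Let $L_\infty=\theta_\infty gQ$, $D=\lceil L_\infty+L_\infty^{2/3}\rceil$ and $\Delta=D-L$. Fix $Q$ so large that, for large $d$,
$$8\sqrt L\le\beta^2\Delta,\qquad \beta^2\Delta\ge32,\qquad4\Delta\le\beta L. \tag{6}$$

**Rows.** Let $c_0=\beta/(2BgQ)$ and $c_1=\min(c_0,\kappa)/2$. Reserve $p_0$ *free* rows, where $p_0=0$ if $\kappa=0$, and $p_0=\lfloor(k-c_1d)/(1-\theta)\rfloor$ otherwise.

From the other rows form $B$ *layers*, each of $T=\lfloor(p-p_0)/(BgQ)\rfloor$ cells. This leaves a bounded number of *spare* rows. Note that $T\ge d/(BgQ)$, and that a layer has $N=TQ$ groups.

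**Spaces.** Among vectors indexed by one layer, define two subspaces:

- $\mathcal P$ consists of the vectors that on each cell are a polynomial of degree less than $D$ in the row index. Its dimension is $n=TD$.
- $\mathcal O$ consists of the vectors that on each group are a multiple of $a$. Its dimension is $N$, and the normalized copies of $a$ form an orthonormal basis.

We have $\alpha/2\le n/N\le3\alpha$. Given a linear map $J:\mathcal P\to\mathcal O$, let $\mathcal U$ be the space of all $z=(z_1,\dots,z_B)$ of the form
$$z_b=\tau f_b+Jf_{b+1},\qquad f_1,\dots,f_B\in\mathcal P,\quad f_{B+1}=0. \tag{7}$$

Take also linear maps $E:\mathcal P\to\mathbb R^{r_1}$ and $E':\mathcal P\to\mathbb R^{r_2}$, where
$$r_1=\lfloor(1-\beta)T\Delta\rfloor,\qquad r_1+r_2=\lfloor(1+\beta^2/2)T\Delta\rfloor .$$
For a small $\eta>0$, define $\mathcal U_0\subset\mathcal U$ by the constraints
$$Ef_b=0\quad(b\le B),\qquad E'f_{b+1}=\eta\,E'f_b\quad(b<B). \tag{8}$$

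The next three lemmas are proved in Appendix C. The letter $K$ denotes constants that may depend on $\varepsilon,\sigma,\kappa$, but not on $d$, $\Lambda$ or $\eta$. Unmarked norms are Euclidean or operator norms, and $P_{\mathcal P},P_{\mathcal O}$ are orthogonal projections.

**Lemma 8.** *One can choose $J,E,E'$ so that $\|E\|,\|E'\|\le K$, the singular values of $J$ lie in $[1-4\sqrt\alpha,1+4\sqrt\alpha]$, $\|P_{\mathcal P}J\|\le6\sqrt\alpha$, and all but an exponentially small fraction of the sets $\Lambda$ are* good*. This means that (a)–(c) hold in every layer, and that (d) holds.*

*(a) The numbers $\ell_i$ of elements of $\Lambda$ in the cells satisfy $\sum_i|\ell_i-L|\le2T\sqrt L$. At most $3\theta N$ groups have their first or last row in $\Lambda$.*

*(b) There are $r_0=\lceil(1-3\alpha)n\rceil$ groups meeting $\Lambda$ such that the corresponding $r_0$ rows of $J$ have singular values in $[\alpha^{3/2}/3,\,6\sqrt\alpha]$.*

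*(c) Every $f\in\mathcal P$ vanishing on $\Lambda$ satisfies $\|f\|\le K(\|Ef\|+\|E'f\|)$. If $f$ is also supported on at most $(1-3\beta)T$ cells, then $\|f\|\le K\|Ef\|$.*

*(d) Fewer than $k$ free rows lie outside $\Lambda$.*

**Lemma 9.** *We have $\dim\mathcal U=Bn$. For good $\Lambda$ the following hold.*

*(i) There is a set $\Lambda'\subset\Lambda$ of layer rows, with $\dim\mathcal U-|\Lambda'|\le10\alpha d$, such that $h\mapsto h_{\Lambda'}$ maps $\mathcal U$ onto $\mathbb R^{\Lambda'}$ with singular values in $[c\alpha\sqrt\theta,\,C\sqrt\theta]$.*

*(ii) Let $z$ be any vector on the layers that vanishes on $\Lambda$ and has at most $6\beta N$ irregular groups per layer. Then $|\langle\operatorname{sign}z,h\rangle|\le C\tau\sqrt p\,\|h\|$ for all $h\in\mathcal U$.*

**Lemma 10.** *There is $\eta>0$, independent of $d$, such that for good $\Lambda$ every non-zero $z\in\mathcal U_0$ vanishing on $\Lambda$ has at most $6\beta N$ irregular groups per layer.*

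### 4.4 Proof of Theorem 6

**The operator.** The number of constraints in (8) is
$$r_1+(B-1)(r_1+r_2)\le(B-\beta/2)\,T\Delta .$$
Hence $\dim\mathcal U_0\ge BTL+c_0d$. Regard $\mathcal A=\mathcal U\oplus\mathbb R^{p_0}$ and $\mathcal A_0=\mathcal U_0\oplus\mathbb R^{p_0}$ as subspaces of $\mathbb R^p$, with zeros on the spare rows. For large $d$,
$$\dim\mathcal A_0\ge\ell+(1-\theta)p_0+c_0d-O(1)\ge d .$$

Choose a $d$-dimensional subspace $\mathcal V_0\subset\mathcal A_0$. Subspaces in general position are dense, so there are rotations $O$ arbitrarily close to the identity for which $\mathcal V=O\mathcal V_0$ is in general position. We specify below how close $O$ must be.

Let the columns of $U$ be an orthonormal basis of $\mathcal V$. Let $\Sigma$ be diagonal, equal to $\tau$ on the free rows and to $1$ elsewhere. Set
$$\Omega=\Sigma U .$$
This operator is in general position and has condition number at most $1/\tau$. It is Parseval when $\kappa=0$.

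**Signs of cosparse signals.** Fix $d$. Call $0\neq z\in\mathcal V$ *visible* if its restriction to the layers has norm at least $e^{-d}\|z\|$. We claim that if $O$ is close enough to the identity, every visible $z$ vanishing on a good $\Lambda$ has at most $6\beta N$ irregular groups per layer.

Otherwise, take unit counterexamples along a sequence $O\to\mathrm{Id}$. After passing to a subsequence, they share one $\Lambda$ and converge to a vector of $\mathcal V_0$. The layer part of the limit is a non-zero element of $\mathcal U_0$ vanishing on $\Lambda$. Regularity is given by strict inequalities, so every group that is regular for the limit is eventually regular along the sequence. This contradicts Lemma 10.

If $\kappa=0$, every non-zero $z\in\mathcal V$ is visible. If $\kappa>0$, then $z=Ux$ is standard Gaussian in the $k$-dimensional space $\{z\in\mathcal V:z_\Lambda=0\}$. By Lemma 8(d), this space contains a unit vector vanishing on all free rows. Restriction to the layers therefore has operator norm at least $1/2$ on it.

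It follows that the layer part of $z$ has norm at least $|G_1|/2$ for a standard Gaussian scalar $G_1$. Except with exponentially small probability, $\|z\|\le d$ and $|G_1|\ge2de^{-d}$, so $z$ is visible.

**Descent directions.** Let $\Lambda$ be good, let $Ux$ be visible, and put $s=\operatorname{sign}(\Omega x)$. The free rows of $\Sigma s$ have norm at most $\tau\sqrt p$. With Lemma 9(ii), this gives
$$|\langle\Sigma s,h\rangle|\le C\tau\sqrt p\,\|h\|\qquad\text{for all }h\in\mathcal A. \tag{9}$$
There are finitely many cosupports and sign vectors. So if $O$ is close enough to the identity, (9) and the singular value bounds of Lemma 9(i) also hold on $O\mathcal A$, with constants worse by a factor of two.

Suppose that $\|\Omega(x+w)\|_1\le\|\Omega x\|_1$ with $w\ne0$. By (3), the vector $Uw/\|w\|$ lies in
$$\{h\in O\mathcal A:\ \|h\|\le1,\ \|h_{\Lambda'}\|_1\le C\tau\sqrt p\}.$$
This set depends on $\Lambda$ but not on $x$. We have $p_0\le k+\alpha d$, $|\Lambda'|\le\theta p\le d$ and $\tau\le2\alpha^3\theta$. Lemma 1 bounds the width of the set by
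$$\sqrt{k+11\alpha d}+\frac{C}{\alpha\sqrt\theta}\Big(\alpha^3\theta\sqrt p\cdot\sqrt\theta\cdot\sqrt{\theta p}\Big)^{1/2}\le\sqrt k+C\sqrt{\alpha d}\le\sqrt k+\frac{\varepsilon\sqrt d}9 .$$
The last step fixes the constant in $\alpha=c\varepsilon^2$.

**Gaussian measurements.** We use Gordon's theorem [15], in the manner of [16]. It states that on a set of unit vectors of Gaussian width $\omega$,
$$\inf_w\|Mw\|\ge\sqrt{m-1}-\omega-t$$
with probability at least $1-e^{-t^2/2}$.

For large $d$ we have $\sqrt{m-1}-\sqrt k\ge\varepsilon\sqrt d/3$. Taking $t=\varepsilon\sqrt d/9$ gives $\|Mw\|\ge\varepsilon\sqrt d\,\|w\|/9$ for all the directions $w$ above. The vector $w=\hat x-x$ is such a direction or is zero, and $\|Mw\|\le2\nu$. This proves the error bound, and $\nu=0$ gives exact recovery. The case $x=0$ is trivial. ∎

## 5. Conclusions and Further Work

The threshold observed in [1] is a theorem for random frames, and for all operators in general position with redundancy below two. It is not a consequence of the number of subspaces. With enough redundancy, the signs of the analysis coefficients can cancel so well that $\ell_1$-minimization comes within $\varepsilon d$ of the dimension bound.

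Theorem 6 is an existence result. Its constants are far from practical, and its operators are small perturbations of highly structured ones. Several questions remain open:

1. Is the best threshold positive for every $\sigma\ge2$, or does it vanish at a finite redundancy?
2. What is its true rate of decay in $\sigma$?
3. Can the frames of Theorem 6 have rows of equal norm?
4. Do similar results hold for the Greedy Analysis Pursuit of [1]?

## Appendix A. Proof of Theorem 2

**Recovered signals give faces.** Let $V=\Omega\operatorname{Null}(M)$ and $W=V^\perp$, so that $\dim W=q$. Let $x$ be recovered, with cosupport $\Lambda$, support $S=\Lambda^c$ and sign vector $s$.

By (2), the map $h\mapsto h_\Lambda$ is injective on $V$, and the functional $h_\Lambda\mapsto-\langle s,h\rangle$ has norm less than one with respect to the $\ell_1$-norm. The Hahn–Banach theorem gives $u\in W$ with $u_S=s_S$ and $\|u_\Lambda\|_\infty<1$. Injectivity also shows that restriction from $W$ to $\mathbb R^S$ is onto.

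Consider
$$P=\{u\in W:-b_j^-\le u_j\le b_j^+\ \text{for all }j\},$$
with generic bounds $b_j^\pm$ close to $1$. This is a simple $q$-dimensional polytope, with exactly $q$ tight constraints at each vertex.

There are finitely many pairs $(\Lambda,s)$. For each of them, surjectivity lets us move $u$ slightly to a point of $P$ at which the constraints indexed by $S$ are tight. So $S$ is contained in the tight set of a vertex. If $P$ has $v$ vertices, there are at most $v\binom q{p-\ell}$ possible sets $S$.

**Counting vertices.** We follow the argument behind the upper bound of Adin and Stanley for centrally symmetric spheres (see [13]). It uses these facts from [12, Chapter II] about the boundary complex $\mathcal K$ of a simplicial $q$-polytope:

- Its face ring, reduced modulo $q$ generic linear forms, has graded dimensions $h_0,\dots,h_q$.
- These satisfy $h_i=h_{q-i}$,- Their sum is the number of facets.

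Take for $\mathcal K$ the complex of tight sets of $P$. The two constraints on $u_j$ are never tight together. So the face ring of $\mathcal K$ is a quotient of
$$\mathbb R[X_1^\pm,\dots,X_p^\pm]\big/(X_1^+X_1^-,\dots,X_p^+X_p^-),$$
where $X_j^+,X_j^-$ are independent variables. This ring is a complete intersection of dimension $p$, with Hilbert series $((1+t)/(1-t))^p$. On it, $q$ generic linear forms are a regular sequence.

Hence $h_i$ is at most the coefficient of $t^i$ in $(1+t)^p(1-t)^{q-p}$. For $0<t<1$,
$$v\le2\sum_{i\le q/2}h_i\le2\,t^{-q/2}(1+t)^p(1-t)^{q-p}.$$
Choose $t$ with $4t/(1+t)^2=q/p$. Then $((1-t)/(1+t))^2=1-q/p$, and the bound becomes $2^{q+1+pH(q/p)/2}$. This proves (4).

**The threshold.** We may assume $k\le m\le\delta d$. Then $\binom q{p-\ell}=\binom q{m-k}\le2^{pH(m/p)}$. Both $q/p$ and $(p-\ell)/p$ lie within $\delta+o(1)$ of $\xi=1-1/\sigma$.

Dividing (4) by $\binom p\ell$ therefore gives at most
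$$2^{\,p\,(\xi-H(\xi)/2+\phi(\delta)+o(1))},$$
where $\phi(\delta)\to0$ as $\delta\to0$. If $1<\sigma<2$, then $0<\xi<1/2$, and strict concavity gives $H(\xi)>2\xi$. A small $\delta$ makes the exponent negative. ∎

## Appendix B. Proof of Theorem 4

**Recovered signals lie in few cones.** As in the lower bound of [11], we use a volume argument in the quotient norm
$$\|y\|_*=\min\{\|\Omega x\|_1:Mx=y\}.$$
Its unit sphere has a $(\gamma/R)$-net with at most $(1+2R/\gamma)^m$ points.

For each net point $y_0$, choose a norming functional $\lambda$. By the Hahn–Banach theorem, $\langle\lambda,Mx\rangle=\langle u,\Omega x\rangle$ for all $x$, for some $u\in[-1,1]^p$. Let $e\in\{\pm1\}^p$ satisfy $e_ju_j\ge0$.

Let $x$ be recovered, put $z=\Omega x$, and normalize so that $\|z\|_1=1$. Then $\|Mx\|_*=1$. For a net point within $\gamma/R$ of $Mx$,
$$\sum_{j:\,e_jz_j<0}|z_j|\le\sum_j(|z_j|-u_jz_j)\le\gamma/R .$$
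If $x$ has dynamic range $(R,\gamma)$, at most $2\gamma p$ indices satisfy $e_jz_j<0$. So all such signals lie in at most $(1+2R/\gamma)^m2^{pH(2\gamma)}$ cones of the form
$$\{x:e_j'(\Omega x)_j\ge0\text{ for all }j\},\qquad e'\in\{\pm1\}^p .$$

**Each cone has few cosupports.** By general position, each non-zero cone of this form is the cone over a $(d-1)$-polytope with at most $p$ facets. Exactly $d-1$ rows vanish at each vertex. McMullen's upper bound theorem [14] bounds the number of vertices of such a polytope by
$$2\binom{p-\lceil(d-1)/2\rceil}{p-d+1}\le2\binom p{d-1}\exp\Big(-\frac{(d-1)(p-d+1)}{2p}\Big).$$

The cosupport of any point of the polytope is contained in that of a vertex. Each vertex thus accounts for at most $\binom{d-1}\ell$ sets. Finally, since $k\le m$,
$$\binom p{d-1}\binom{d-1}\ell=\binom p\ell\binom{p-\ell}{k-1}\le\binom p\ell\,2^{pH(m/p)} .$$
Multiplying these bounds gives (5). For the last assertion, choose first $\gamma$ and then $\delta$ small in terms of $\sigma$. ∎

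## Appendix C. Proofs of Lemmas 8, 9 and 10

### Proof of Lemma 8

In orthonormal bases, give $J$ independent $\mathcal N(0,1/N)$ entries, and give $E,E'$ independent $\mathcal N(0,1/T)$ entries. We show that every assertion fails with exponentially small joint probability. Markov's inequality then supplies a fixed choice of the maps.

**The set $\Lambda$.** First include each row in $\Lambda$ independently with probability $\theta$. The two quantities in (a) have means at most $T\sqrt L$ and $2\theta N$. The mean number of groups meeting $\Lambda$ is
$$N\big(1-(1-\theta)^g\big)\ge(1-\alpha)TL\ge(1-2\alpha)n .$$
When $\kappa>0$, the mean number of free rows outside $\Lambda$ is at most $k-c_1d$. When $\kappa=0$, (d) is trivial.

All these quantities are sums of independent bounded variables. By Hoeffding's inequality, (a), (d) and the existence of $r_0$ groups meeting $\Lambda$ fail with exponentially small probability. Conditioning on $|\Lambda|=\ell$, which has probability at least $1/(p+1)$, preserves this.

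**The maps.** Fix such a $\Lambda$, and select $r_0$ of those groups in each layer. We use [17, Theorem II.13]. For $r\ge r'$, the singular values of an $r\times r'$ standard Gaussian matrix lie in
$$[\sqrt r-\sqrt{r'}-t,\ \sqrt r+\sqrt{r'}+t]$$
with probability at least $1-2e^{-t^2/2}$.

Taking $t=\sqrt n$ gives the bounds on $J$, $E$ and $E'$. It also bounds $P_{\mathcal P}J$, because $P_{\mathcal P}$ restricted to $\mathcal O$ is a contraction of rank at most $n$. Taking $t=\alpha\sqrt n/2$ gives (b).

For (c), consider the vectors of $\mathcal P$ that vanish on $\Lambda$ and are supported on a set $S$ of cells. By (a) and (6), they form a space of dimension
$$\sum_{i\in S}(D-\ell_i)_+\le|S|\Delta+\beta^2T\Delta/4 .$$
When $S$ is the set of all cells, this falls short of $r_1+r_2$ by a positive multiple of $T$. The first assertion of (c) follows.

When $|S|\le(1-3\beta)T$, the dimension is at most $(1-2\beta)T\Delta$. Taking $t=\beta\sqrt{T\Delta}/4$ bounds $E$ below on this space, with failure probability at most $2e^{-T}$ by (6). A union bound over at most $2^T$ sets $S$ in each layer finishes the proof. ∎

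### Proof of Lemma 9

Let $h\in\mathcal U$ have the form (7). For small $\alpha$, the bounds on $J$ and $P_{\mathcal P}J$ give
$$\tfrac12\big(\tau^2\|f_b\|^2+\|f_{b+1}\|^2\big)\le\|h_b\|^2\le2\big(\tau^2\|f_b\|^2+\|f_{b+1}\|^2\big). \tag{10}$$
In particular, the parametrization is injective and $\dim\mathcal U=Bn$.

**Part (i).** In layers $2,\dots,B-1$, choose one element of $\Lambda$ from each group of Lemma 8(b). These elements form $\Lambda'$. Since $B\ge1/\alpha$ and $Bn\le2d$,
$$\dim\mathcal U-|\Lambda'|\le2n+3\alpha Bn\le10\alpha d .$$

Let $j$ be a selected row in layer $b$. Then $h_j$ is the sum of two terms. The first is the group's coordinate of $Jf_{b+1}$, multiplied by $a_j/\|a\|$. The second is $\tau f_b(j)$. The factor $|a_j|/\|a\|$ is of order $\sqrt{\theta/\alpha}$. Lemma 8(b) and (10) therefore bound the norm of the restriction map by $C\sqrt\theta$.

For the lower bound, restrict to $f_1=f_2=0$. There $\|h\|$ is comparable to $\|(f_3,\dots,f_B)\|$. The first terms form a surjective block-diagonal map of $(f_3,\dots,f_B)$, with least singular value at least $c\alpha\sqrt\theta$. The second terms have norm at most $\tau$, which is much smaller. Enlarging the domain of a surjective map cannot decrease its least singular value.

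**Part (ii).** Let $s=\operatorname{sign}z$. An irregular group contributes at most $g$ to $\sum_b\|P_{\mathcal O}s_b\|^2$. For the regular groups we use Lemma 7 and Lemma 8(a). Altogether,
$$\sum_b\|P_{\mathcal O}s_b\|^2\le6\beta p+\frac{3\theta p}{g(g-3/2)}\le C\Big(\tau^2+\frac{\theta^3}{\alpha^2}\Big)p\le C\tau^2p ,$$
where the last step uses $\theta_\infty\le\alpha^8$. Now write
$$\langle s,h\rangle=\sum_b\langle P_{\mathcal O}s_b,Jf_{b+1}\rangle+\tau\sum_{b\ge2}\langle s_b,f_b\rangle+\langle s_1,\tau f_1\rangle .$$
We have $\|s\|\le\sqrt p$ and $\|s_1\|\le\sqrt{p/B}\le\tau\sqrt p$. By (10) and the Cauchy–Schwarz inequality, each of the three terms has magnitude at most $C\tau\sqrt p\,\|h\|$. ∎

### Proof of Lemma 10

**Step 1: the layers decay geometrically.** Let $\tilde f_b$ be the orthogonal projection of $f_b$ onto the vectors of $\mathcal P$ that vanish on $\Lambda$ in layer $b$. This projection acts cell by cell, and a cell has finitely many zero patterns. Hence $\|f_b-\tilde f_b\|\le K\|(f_b)_\Lambda\|$. Since $z_b$ vanishes on $\Lambda$, equation (7) gives
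$$\|f_b-\tilde f_b\|\le K\|f_{b+1}\| .$$
Together with Lemma 8(c) and $Ef_b=0$, this yields
$$\|f_b\|\le K_1(\|E'f_b\|+\|f_{b+1}\|).$$

Put $\xi_b=\|E'f_b\|$, so that $\xi_b=\eta^{b-1}\xi_1$ by (8). If $K_1\eta\le1/2$, backward induction from $f_{B+1}=0$ gives $\|f_b\|\le2K_1\xi_b$. In particular $\xi_1>0$. Also $\|f_b\|\ge\xi_b/K$. For small $\eta$ we conclude that
$$\|\tilde f_b\|\ge\xi_b/K,\qquad\|E\tilde f_b\|\le K\eta\xi_b,\qquad\|z_b-\tau\tilde f_b\|\le K\eta\xi_b. \tag{11}$$

**Step 2: the polynomial dominates in most cells.** Write $\tilde f_b=f'+f''$, where $f''$ is the part on the $\lceil3\beta T\rceil$ cells of smallest norm. By Lemma 8(c) and (11),
$$\|f'\|\le K\|Ef'\|\le K(\eta\xi_b+\|f''\|).$$
For small $\eta$, the first inequality of (11) then forces $\|f''\|\ge\xi_b/K$. So on every other cell, $\tilde f_b$ has norm at least $\xi_b/(K\sqrt T)$.

By (11), the error $z_b-\tau\tilde f_b$ has norm above $K\eta\xi_b/\sqrt{\beta T}$ on at most $\beta T$ cells. Call a cell *clean* if it belongs to neither exceptional set. At most $5\beta T$ cells are not clean, and they contain at most $5\beta N$ groups.

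**Step 3: signs in a clean cell.** On a clean cell $i$, $\tilde f_b$ is a non-zero polynomial of degree less than $D$ that vanishes at the $\ell_i$ rows of $\Lambda$. It therefore factors as
$$\psi(t)\prod_{j\in\Lambda\cap\text{cell}}(t-j),\qquad\deg\psi<D-\ell_i .$$

Any $D$ values determine such a polynomial, and the cell has bounded length. Hence $|\tilde f_b(j)|\ge\xi_b/(K\sqrt T)$ at all but at most $D-1$ rows of the cell. Fewer than $D-\ell_i$ of the exceptional rows lie outside $\Lambda$. For small $\eta$, the entries $z_j$ and $\tilde f_b(j)$ have the same non-zero sign at every other row.

A group is thus regular unless it contains an exceptional row outside $\Lambda$, or the interval it spans contains a root of $\psi$. By (6) and Lemma 8(a), the clean cells contain at most
$$2\sum_i(D-\ell_i)_+\le4T\Delta\le\beta N$$
irregular groups. The total is at most $6\beta N$. Every smallness condition on $\eta$ involved only constants independent of $d$. ∎
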